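\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[1]
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eqtri}{\triangleq}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\imax}{\imath_{\max}}

\title{On the Number of Encoder States Needed to Attain the Smooth R\'enyi Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a code for a memoryless source is judged by the exponential moment of its
length, allowing a fixed error probability lowers the optimal rate from the
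R\'enyi entropy to the Shannon entropy $H$. We study how many states $S$ a
one-pass encoder needs for this gain at blocklength $n$. The encoder may be
stochastic and time-varying, and the decoder is unrestricted. For every
non-uniform i.i.d.\ source on a finite alphabet, errors do not lower the rate
if $S=o(\log n)$, and the rate $H$ is attained if and only if
$S/\log n\to\infty$. For $\log n\ll S\ll\sqrt n$, the exponential average
length exceeds $nH$ by at least $(1-o(1))\frac{V}{2h}\frac nS\log\frac n{S^2}$.
Here $V$ is the variance of the self-information and $h$ is its lattice span
(any positive number in the non-lattice case). Attaining the smooth R\'enyi
entropy up to $o(\sqrt n)$ requires $S/\sqrt n\to\infty$. The last two results
are tight for all non-uniform dyadic sources, including the constant $V/2h$.
\end{abstract}

\section{Introduction}
Campbell \cite{Campbell} proposed to evaluate a variable-length code by the
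exponential average $\frac1\lambda\log\Ex[\exp\{\lambda\ell\}]$ of its length
$\ell$, where $\lambda>0$. For lossless codes the optimum is essentially the
R\'enyi entropy $H_\alpha$ of order $\alpha=1/(1+\lambda)$. Kuzuoka
\cite{Kuzuoka} showed that, if an error probability $\varepsilon$ is allowed,
the smooth R\'enyi entropy $H_\alpha^\varepsilon$ of Renner and Wolf
\cite{RennerWolf} takes its place. For an i.i.d.\ source, any
$\varepsilon\in(0,1)$ then lowers the optimal rate from $H_\alpha$ to the
Shannon entropy $H$.

The two optima are reached by quite different encoders. Campbell's rate is
approached by coding short blocks separately, with a memory that does not
depend on the blocklength. The encoder of \cite{Kuzuoka} inspects the entire
sequence before it decides whether to give the sequence up. This leads to the
following question.

\smallskip\noindent
\emph{How much memory does an encoder need in order to attain the smooth
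R\'enyi entropy?}
\smallskip

We consider encoders that read the source once and keep one of $S$ states
between letters. The time index and fresh randomness are free of charge.

\subsection{Contributions}
Fix $\lambda>0$, $\varepsilon\in(0,1)$, and a non-uniform i.i.d.\ source on a
finite alphabet. Let $L(n,S)$ be the optimal exponential average length at
blocklength $n$ with $S$ states.

Our main result (Theorem \ref{thm:tradeoff}) is the lower bound
\begin{align}
 L(n,S)\geq nH+(1-o(1))\frac{V}{2h}\,\frac nS\log\frac n{S^2},
 \qquad \log n\ll S\ll\sqrt n,
\end{align}
where $V$ and $h$ are the variance and the lattice span of the
self-information. For every dyadic source a deterministic encoder achieves
equality.

We also show that both ends of this range are thresholds. At the upper end,
$L(n,S)$ agrees with the smooth R\'enyi entropy up to $o(\sqrt n)$ only if
$S/\sqrt n\to\infty$, and for dyadic sources this condition is sufficient
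(Theorem \ref{thm:second}). At the lower end, the rate $H$ is attained if and
only if $S/\log n\to\infty$, while with $o(\log n)$ states the rate is at least
the zero-error rate $H_\alpha$. We prove the latter threshold for finite
mixtures of positive non-uniform i.i.d.\ sources (Theorem \ref{thm:mixture}).
Thus the coding theorems of \cite{Kuzuoka}, unlike Campbell's, cannot be
strengthened to encoders with bounded memory, even at the level of rates.

The converses rest on two tools. The first is a family of potential functions
that bounds how well a finite-state machine can discard atypical sequences. The
second is a non-asymptotic reduction (Theorem \ref{thm:reduction}) that extracts
such a machine from any code, without adding states. The reduction is needed
because an encoder does not have to know when it has caused an error.

\subsection{Related Work}
The bounds of \cite{Kuzuoka} were extended to codes without the prefix
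condition by Sason and Verd\'u \cite{SasonVerdu}, and to side information and
guessing in \cite{KuzuokaCond}. Sakai and Tan \cite{SakaiTan} expanded the
optimum for i.i.d.\ sources up to $O(1)$. These works place no restriction on
the memory of the encoder.

Converses for finite-state encoders usually start from the generalized Kraft
inequality of Ziv and Lempel \cite{ZivLempel}; see Merhav \cite{Merhav} for
recent versions. That inequality concerns information lossless encoders. We
borrow its counting argument in one step of our reduction.

Discarding atypical sequences is a kind of hypothesis test. Tests with finite
memory were studied by Cover \cite{Cover} for time-varying machines and by
Hellman and Cover \cite{HellmanCover} for time-invariant ones; see the survey
\cite{Survey}. Width bounds for time-varying machines are known for the coin
problem \cite{BrodyVerbin,BGZ}, where the two hypotheses are close and both
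error probabilities are constant. Our problem is instead governed by events of
exponentially small probability. We take two ideas from this literature: the
passage to deterministic time-varying machines (cf.\ \cite{CFH}), and the
description of a state by its acceptance probabilities under two measures. The
counter in our direct parts is Page's CUSUM statistic \cite{Page}. To our
knowledge, the cost of finite memory in the problem of \cite{Kuzuoka} has not
been determined before.

\subsection{Paper Organization}
Section \ref{sec:smooth} recalls the smooth R\'enyi entropy and states three
bounds on finite-state smoothing. Section \ref{sec:codes} defines finite-state
codes and gives the reduction. The coding theorems are stated in Section
\ref{sec:asym}, and Section \ref{sec:conclusion} lists what remains open. All
proofs are in the appendices.

\section{Smooth R\'enyi Entropy and Finite-State Smoothing}\label{sec:smooth}
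The alphabet $\cX$ is finite and logarithms are natural. For $\alpha\in(0,1)$,
$\varepsilon\in[0,1)$, and a distribution $P$, the smooth R\'enyi entropy
\cite{RennerWolf} can be written as
\begin{align}
 H_\alpha^\varepsilon(P)=\frac1{1-\alpha}\log\inf_\gamma\sum_x[P(x)\gamma(x)]^\alpha,
\end{align}
where $\gamma$ ranges over the $[0,1]$-valued functions with
$\Ex_P[\gamma]\geq1-\varepsilon$. We put $H_\alpha\eqtri H_\alpha^0$.

From now on $P$ is a positive, non-uniform distribution on $\cX$. Let
\begin{align}
 \imath(x)\eqtri-\log P(x),\qquad Z(x)\eqtri\imath(x)-H,\qquad
 T_t\eqtri\sum_{i=1}^tZ(X_i),
\end{align}
where $H=H(P)$ is the Shannon entropy. Let $\imax\eqtri\max_x\imath(x)$ and
$V\eqtri\Ex_P[Z^2]>0$. The subscript in $\Ex_P$ means that the letters are
i.i.d.\ according to $P$; we omit it when no other distribution is involved.
The \emph{span} $h(P)$ is the largest $h>0$ such that all differences
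$\imath(x)-\imath(x')$ belong to $h\mathbb Z$, and $h(P)\eqtri0$ if there is no
such $h$. We call $P$ \emph{dyadic} if every $P(x)$ is a power of $1/2$.

For $\varepsilon\in(0,1)$, Sakai and Tan \cite[Theorem 1]{SakaiTan} proved that
\begin{align}
 H_\alpha^\varepsilon(P^n)=nH+d_n-\frac{\log n}{2(1-\alpha)}+O(1),\qquad
 d_n\eqtri\sqrt{nV}\,\Phi^{-1}(1-\varepsilon),
 \label{eq:ST}
\end{align}
where $\Phi$ is the standard normal distribution function.

We now restrict the smoothing function $\gamma$. An \emph{$S$-state filter}
starts in state $1$ and reads $x_1,\dots,x_n$ in order. After each letter it
either rejects the sequence for good or moves to a state in $\{1,\dots,S\}$.
The probabilities of these choices may depend on the time, the current state,
and the letter. We identify the filter with the probability $\gamma(x^n)$ that
it never rejects.

The first proposition says that a filter with $o(\log n)$ states that accepts
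one source with constant probability cannot suppress another source
exponentially.

\begin{proposition}\label{prop:small}
Let $P_0$ and $Q$ be positive distributions on $\cX$. There is a constant $C$
such that, for all $n\geq2$ and all $S$, every $S$-state filter with
$\Ex_{P_0}[\gamma]>0$ satisfies
\begin{align}
 \log\frac1{\Ex_Q[\gamma]}\leq\frac{CnS}{\log n}
 +2\sqrt n\log\frac2{\Ex_{P_0}[\gamma]}.
\end{align}
\end{proposition}

The next two propositions concern any sequence of $S$-state filters with
$n\to\infty$. The numbers $S$ and $\theta\in(0,1]$ may vary along the sequence,
while $P$ is fixed.

\begin{proposition}\label{prop:middle}
Fix $h>0$ with $h\geq h(P)$, and let $\Lambda_0\eqtri\log(n/S^2)$. Suppose that
$\Lambda_0\to\infty$, $\theta S/\Lambda_0\to\infty$, and
$\log\log(4/\Ex[\gamma])=o(\Lambda_0)$. Then
\begin{align}
 \frac1\theta\log\Ex\left[\gamma e^{\theta T_n}\right]
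 \geq(1-o(1))\frac{Vn\Lambda_0}{2hS}.
\end{align}
\end{proposition}

\begin{proposition}\label{prop:large}
Fix $\varepsilon\in(0,1)$. Suppose that $S=O(\sqrt n)$,
$\theta\sqrt n/\log n\to\infty$, and $\Ex[\gamma]\geq1-\varepsilon-o(1)$. Then
\begin{align}
 \liminf\frac1{\sqrt n}\left(\frac1\theta\log
 \Ex\left[\gamma e^{\theta T_n}\right]-d_n\right)>0.
\end{align}
\end{proposition}

Proposition \ref{prop:small} is proved in Appendix \ref{app:small}, and the
other two in Appendix \ref{app:middle}.

\section{Finite-State Codes and a Non-Asymptotic Converse}\label{sec:codes}
An \emph{$S$-state encoder} starts in state $s_0=1$. At time $t=1,\dots,n$ it
reads $x_t$, and draws a new state $s_t\in\{1,\dots,S\}$ and a possibly empty
string $c_t\in\{0,1\}^*$. Given the past, the joint distribution of $(s_t,c_t)$
is an arbitrary function of $(t,s_{t-1},x_t)$. The codeword is the
concatenation $c_1\cdots c_n$, and its length in nats is
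$\ell\eqtri\sum_t|c_t|\log2$.

An \emph{$S$-state code} consists of such an encoder, whose possible codewords
form a prefix-free set, and an arbitrary map from codewords to $\cX^n$. Both
may be tailored to $n$, $\lambda$, $\varepsilon$, and the source. For a given
source and given $\lambda>0$ and $\varepsilon\in(0,1)$, we define
\begin{align}
 L(n,S)\eqtri\inf\frac1\lambda\log\Ex\left[\exp\{\lambda\ell\}\right],
\end{align}
where the infimum is over the $S$-state codes whose block error probability is
at most $\varepsilon$. It is non-increasing in $S$. Hereafter
$\alpha\eqtri1/(1+\lambda)$. By \cite[Theorem 2]{Kuzuoka},
\begin{align}
 L(n,S)\geq H_\alpha^\varepsilon(P_{X^n})\quad\text{for all }S.
 \label{eq:K}
\end{align}
For $S\geq|\cX|^{n-1}$ the memory constraint is void, and
\cite[Theorem 1]{Kuzuoka} gives
$e^{\lambda L(n,S)}\leq2^{2\lambda}e^{\lambda H_\alpha^\varepsilon(P_{X^n})}
+\varepsilon2^\lambda$.

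The probability that $x^n$ is decoded correctly need not be computable by a
small filter. The following theorem provides a substitute. It allows the error
probability and the length to be measured under different sources, which we
need for mixtures.

\begin{theorem}\label{thm:reduction}
Let $P_0$ be a positive distribution and $\omega\eqtri\min_xP_0(x)/P(x)$. Take
integers $N,r\geq1$ and reals $\tau,\kappa>0$ and $\pi\in(0,1)$. Put
\begin{align}
 \tau_1\eqtri\tau+\imax,\quad
 \zeta\eqtri SN\Bigl(1+\frac{N\imax}{\log2}\Bigr)e^{-\tau},\quad
 \vartheta\eqtri\pi e^{\kappa\tau_1},\quad
 \frac1\theta\eqtri\frac1\lambda+\frac1\kappa,
\end{align}
and assume that $\zeta<\pi$ and $\vartheta<1$. For every $S$-state code with
error probability at most $\varepsilon$ under $P_0^n$, there is an $S$-state
filter such that
\begin{align}
 \Ex_{P_0}[\gamma]&\geq
 \left[1-\varepsilon-\bigl(1-\omega^N(\pi-\zeta)\bigr)^r\right]
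 e^{-\theta\imax(r-1)N},\label{eq:red1}\\
 \frac1\lambda\log\Ex_P\left[e^{\lambda\ell}\right]&\geq
 nH+\frac1\theta\log\Ex_P\left[\gamma e^{\theta T_n}\right]
 -\Bigl\lceil\frac nN\Bigr\rceil
 \Bigl(\tau_1+\frac1\kappa\log\frac1{1-\vartheta}\Bigr).\label{eq:red2}
\end{align}
\end{theorem}

The proof is in Appendix \ref{app:reduction}. It does not use the prefix
condition.

\section{Asymptotic Coding Theorems}\label{sec:asym}
In this section $\lambda>0$, $\varepsilon\in(0,1)$, and the source are fixed,
and $S$ varies with $n$. All statements also hold along subsequences of
blocklengths. We begin with the trade-off between memory and length.

\begin{theorem}\label{thm:tradeoff}
Let the source be i.i.d.\ with a positive non-uniform distribution $P$, and fix
$h>0$ with $h\geq h(P)$. As $\min\{S/\log n,\;n/S^2\}\to\infty$,
\begin{align}
 L(n,S)\geq nH+(1-o(1))\frac V{2h}\,\frac nS\log\frac n{S^2}.
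\end{align}
If $P$ is dyadic, then in the same limit
\begin{align}
 L(n,S)=nH+(1+o(1))\frac V{2h(P)}\,\frac nS\log\frac n{S^2}.
\end{align}
\end{theorem}

\begin{remark}
For dyadic sources the leading term of the penalty depends on neither $\lambda$
nor $\varepsilon$. For example, for $P=(1/2,1/4,1/4)$ it is
$\frac n{8S}\log\frac n{S^2}$ bits. If $h(P)=0$, then $h$ can be taken
arbitrarily small, so the penalty is of strictly larger order than
$\frac nS\log\frac n{S^2}$.
\end{remark}

The next theorem locates the point at which the second-order term of
\eqref{eq:ST} becomes attainable.

\begin{theorem}\label{thm:second}
Let the source be i.i.d.\ with a positive non-uniform distribution $P$. If
$S=O(\sqrt n)$, then
\begin{align}
 \liminf_{n\to\infty}\frac{L(n,S)-H_\alpha^\varepsilon(P^n)}{\sqrt n}>0.
\end{align}
If $P$ is dyadic and $S/\sqrt n\to\infty$, then
$L(n,S)=H_\alpha^\varepsilon(P^n)+o(\sqrt n)$.
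\end{theorem}

Finally, consider a mixture $P_{X^n}=\sum_{j=1}^m\beta_jP_j^n$ with weights
$\beta_j>0$ and $H(P_1)>\dots>H(P_m)$. Let $A_i\eqtri\sum_{j<i}\beta_j$. It is
shown in the proof of \cite[Theorem 4]{Kuzuoka} that
\begin{align}
 \lim_{n\to\infty}\frac1nH_\alpha^\varepsilon(P_{X^n})=H(P_i)
 \quad\text{if }A_i<\varepsilon<A_{i+1}.
 \label{eq:Kmix}
\end{align}

\begin{theorem}\label{thm:mixture}
Suppose that $P_1,\dots,P_m$ are positive and non-uniform and that
$A_i<\varepsilon<A_{i+1}$.
\begin{enumerate}
\item[(a)] If $S=o(\log n)$, then $\liminf L(n,S)/n\geq\max_jH_\alpha(P_j)$. If
also $S\to\infty$, then $L(n,S)/n\to\max_jH_\alpha(P_j)$.
\item[(b)] If $S=O(\log n)$, then $\liminf L(n,S)/n>H(P_i)$.
\item[(c)] If $S/\log n\to\infty$, then $L(n,S)/n\to H(P_i)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The maximum in (a) is over all components, including those that the error
budget would allow the code to ignore. With $o(\log n)$ states the encoder
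cannot discard them reliably enough to change the exponent.
\end{remark}

The case $m=1$ reads as follows.

\begin{corollary}
For an i.i.d.\ source with a positive non-uniform distribution $P$, we have
$L(n,S)/n\to H(P)$ if and only if $S/\log n\to\infty$. If $S\to\infty$ and
$S=o(\log n)$, then $L(n,S)/n\to H_\alpha(P)$.
\end{corollary}

Theorems \ref{thm:tradeoff}, \ref{thm:second}, and \ref{thm:mixture} are proved
in Appendices \ref{app:tradeoff}, \ref{app:second}, and \ref{app:mixture}.

\section{Concluding Remarks}\label{sec:conclusion}
For the i.i.d.\ sources considered here, the gain promised by smoothing is
absent below $\log n$ states and is complete, to first order, above $\log n$
states. For dyadic sources the remaining penalty is given exactly by Theorem
\ref{thm:tradeoff}, and it drops out of the second-order term above $\sqrt n$
states.

Two questions are left open. We have not determined the rate when $S/\log n$
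converges to a positive constant. Also, the direct parts of Theorems
\ref{thm:tradeoff} and \ref{thm:second} use the fact that a dyadic source can be
coded letter by letter without redundancy. For other sources the encoder must
also spend states on the coding itself, and our lower bounds may not be tight.

\appendices
\section{Proof of Proposition \ref{prop:small}}\label{app:small}
\subsection{A Potential Function}
In this subsection the letters are i.i.d.\ with any positive distribution, and
$f\colon\cX\to(0,\infty)$ is a weight. For a filter $\gamma$ let
$a\eqtri\Ex[\gamma]>0$ and $b\eqtri\Ex[\gamma\prod_tf(X_t)]$.

If all random transitions are drawn in advance, the filter becomes a mixture of
deterministic $S$-state filters, whose values $(a',b')$ have mean $(a,b)$. For
$0<\eta<a$, the event $a'\geq a-\eta$ has probability at least $\eta$. Hence
some deterministic $S$-state filter has
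\begin{align}
 a'\geq a-\eta,\qquad b'\leq b/\eta.\label{eq:derand}
\end{align}

Consider such a deterministic filter. Start it in state $s$ at time $t$, and let
$\cA$ be the event that it accepts $X_{t+1},\dots,X_n$. Define
\begin{align}
 a_t(s)\eqtri\Pr(\cA),\qquad
 b_t(s)\eqtri\Ex\Bigl[1_{\cA}\prod_{i>t}f(X_i)\Bigr].
\end{align}
We delete the states with $a_t(s)=0$ and regard a transition to one of them as a
rejection. At least one state remains at each time. For $K\geq1$ let
\begin{align}
 W_t(K)\eqtri\min_s\left[\log b_t(s)-K\log a_t(s)\right],\qquad
 G_t(K)\eqtri W_t(K)-W_{t+1}(K).
\end{align}
Since $W_n=0$, we have
\begin{align}
 \sum_{t=0}^{n-1}G_t(K)=W_0(K)\leq\log b'+K\log(1/a').\label{eq:telescope}
\end{align}

Let $s$ be the minimizer in $W_t(K)$, with ties broken by the smallest index,
and let $s_x$ be its successor on the letter $x$. Put
\begin{align}
 \xi(x)\eqtri\frac{a_{t+1}(s_x)}{a_t(s)},\qquad
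 \sigma(x)\eqtri\log b_{t+1}(s_x)-K\log a_{t+1}(s_x)-W_{t+1}(K)\geq0,
\end{align}
with $\xi(x)=\sigma(x)=0$ if $x$ is rejected. We call $\sigma$ the
\emph{slack}. From $a_t(s)=\Ex[a_{t+1}(s_X)]$ and
$b_t(s)=\Ex[f(X)b_{t+1}(s_X)]$ we obtain
\begin{align}
 \Ex[\xi]=1,\qquad G_t(K)=\log\Ex\left[fe^\sigma\xi^K\right].\label{eq:step}
\end{align}
The same identities hold for $W_t-W_{t+k}$ if a string of $k$ letters is treated
as one letter.

\subsection{Proof of the Proposition}
Use the distribution $P_0$ and the weight $f=Q/P_0$, so that $b=\Ex_Q[\gamma]$.
Apply \eqref{eq:derand} with $\eta=a/2$. Each state $s$ at time $t$ has its own
function $\xi$, which does not depend on $K$. Let
$D_{t,s}(K)\eqtri(-\log\Ex_Q[\xi^K])_+$. By \eqref{eq:step},
$G_t(K)\geq-\sum_sD_{t,s}(K)$.

We claim that $\int_1^\infty D_{t,s}(K)\,dK/K\leq C_0$, where $C_0$ depends only
on $p\eqtri\min_xP_0(x)$ and $q\eqtri\min_xQ(x)$. Let $d\eqtri\max_x\xi(x)-1$.
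If $d=0$, then $\xi\equiv1$ and $D_{t,s}\equiv0$. Otherwise $\Ex_{P_0}[\xi]=1$
gives $1+d\leq1/p$ and $\xi\geq1-d/p$. Since $\log(1+d)\geq d/(1+d)\geq pd$, we
have
\begin{align}
 \Ex_Q[\xi^K]\geq1-Kd/p\quad\text{and}\quad
 \Ex_Q[\xi^K]\geq q(1+d)^K\geq qe^{Kpd}.
\end{align}
Thus $D_{t,s}(K)\leq2Kd/p$ for $K\leq p/(2d)$, and $D_{t,s}(K)=0$ for
$K\geq\log(1/q)/(pd)$. In between, $D_{t,s}(K)\leq\log(1/q)$. The ratio of the
two endpoints does not depend on $d$, so the claim follows.

Integrating \eqref{eq:telescope} over $[1,\sqrt n]$ with respect to $dK/K$ gives
\begin{align}
 -C_0nS\leq\tfrac12(\log n)\left[\log b+(1+\sqrt n)\log(2/a)\right],
\end{align}
which proves the proposition.\qed

\section{Proofs of Propositions \ref{prop:middle} and \ref{prop:large}}\label{app:middle}
We use the notation of Appendix \ref{app:small} with the distribution $P$ and
the weight $f=e^{\theta Z}$. We call $\log a_t(s)$ the \emph{position} of the
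state $s$ at time $t$.

\subsection{Lemmas}
The first lemma shows that $G_t(K)$ can be small only if the positions of the
successors form an approximate scaled copy of the values of $Z$.

\begin{lemma}\label{lem:step}
For each $\eta\in(0,1)$ there are $g>0$ and $K_*$ with the following property.
Let $\theta\in(0,1]$ and $K\geq K_*$. Let $\xi,\sigma\geq0$ be functions on $\cX$
with $\Ex[\xi]=1$, and put $G\eqtri\log\Ex[e^{\theta Z+\sigma}\xi^K]$. Then
\begin{align}
 G\geq-(1+\eta)\frac{\theta^2V}{2K}.\label{eq:always}
\end{align}
If $G\leq g\theta^2$, then moreover $\xi>0$,
\begin{align}
 \max_x|K\log\xi(x)+\theta Z(x)|\leq\eta\theta,\quad\text{and}\quad
 G\geq\Ex[\sigma]-(1+\eta)\frac{\theta^2V}{2K}.\label{eq:good}
\end{align}
\end{lemma}

\begin{IEEEproof}
H\"older's inequality applied to $\xi=(e^{\theta Z/K}\xi)\,e^{-\theta Z/K}$ gives
$G\geq-(K-1)\log\Ex[e^{-\theta Z/(K-1)}]$. Since
$\log\Ex[e^{vZ}]\sim v^2V/2$ as $v\to0$, this proves \eqref{eq:always}.

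Now let $G\leq g\theta^2$ with $g\leq1$. Below, $c$, $C$, and the implied
constants are positive and depend only on $P$. Each term of the sum defining
$e^G$ is at most $e$. Hence $\xi^K\leq C$ and $\xi\leq1+O(1/K)$. Since
$\Ex[\xi]=1$, also $\xi\geq1-O(1/K)$. So, for large $K$, $\xi$ is positive and
$U\eqtri K\log\xi=O(1)$. Expanding $\Ex[e^{U/K}]=1$ gives
\begin{align}
 \Ex[U]=-(1+O(1/K))\frac{\Ex[U^2]}{2K}.\label{eq:EU}
\end{align}
Let $F\eqtri\theta Z+U$ and $M\eqtri\max_x|F(x)|$. As $F$ is bounded,
$e^F\geq1+F+cF^2$. Using $\Ex[F]=\Ex[U]$ and \eqref{eq:EU}, and adjusting $c$, we
get
\begin{align}
 1+2g\theta^2\geq e^G\geq\Ex[e^F]\geq1-\frac{C(M^2+\theta^2)}K+cM^2.
\end{align}
Therefore $M^2=O((g+1/K)\theta^2)$ for large $K$. Finally, Jensen's inequality
gives $G\geq\Ex[\sigma]+\Ex[U]$, and $\Ex[U^2]\leq(\theta\sqrt V+M)^2$. Both
parts of \eqref{eq:good} follow when $g$ is small and $K_*$ is large.
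\end{IEEEproof}

The second lemma shows that the slack must be large if the positions of the
successors stay in a small set while $K$ varies. We write $|\cdot|$ for Lebesgue
measure, and $X,X'$ for independent letters.

\begin{lemma}\label{lem:slack}
Given finitely many pairs $(y_j,w_j)$ of reals, let
$W(K)\eqtri\min_j(w_j-Ky_j)$ and $\sigma_j(K)\eqtri w_j-Ky_j-W(K)$. Let $\cG$ be
a measurable subset of a compact interval $I$. For $K\in\cG$ and $x\in\cX$ let
$j(K,x)$ be an index, measurable in $K$, and put $y_x(K)\eqtri y_{j(K,x)}$.
Suppose that a set $\cU$ with $0<|\cU|<\infty$ contains
$[\min_xy_x(K),\max_xy_x(K)]$ for every $K\in\cG$. Then
\begin{align}
 \int_\cG\Ex\left[\sigma_{j(K,X)}(K)\right]dK\geq\frac1{2|\cU|}
 \Ex\left[\Bigl(\int_\cG\bigl(y_X(K)-y_{X'}(K)\bigr)_+dK\Bigr)^2\right].
 \label{eq:slack}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\bar y(K)$ be the value $y_j$ of a minimizer in $W(K)$. It is
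non-decreasing, and $\sigma_j'=\bar y-y_j$ almost everywhere. For
$y\in\mathbb R$ choose $K_y\in I$ such that, within $I$, $\bar y\leq y$ to the
left of $K_y$ and $\bar y>y$ to the right. Since $\sigma_j$ is convex and
non-negative, for $K\in I$ we have
\begin{align}
 \sigma_j(K)&\geq\sigma_j(K)-\min_I\sigma_j\nonumber\\
 &=\int_{u\in I,\,u>K}(y_j-\bar y(u))_+du
  +\int_{u\in I,\,u<K}(\bar y(u)-y_j)_+du\nonumber\\
 &=\int_{\mathbb R}\left[1\{y_j>y\}(K_y-K)_++1\{y_j\leq y\}(K-K_y)_+\right]dy.
\end{align}
Put $p_y(K)\eqtri\Pr\{y_X(K)>y\}$, and let $\cG_-$ and $\cG_+$ be the parts of
$\cG$ to the left and right of $K_y$. The left side of \eqref{eq:slack} is then
at least $\int(J_-+J_+)\,dy$, where
\begin{align}
 J_-\eqtri\int_{\cG_-}p_y(K)(K_y-K)\,dK,\qquad
 J_+\eqtri\int_{\cG_+}(1-p_y(K))(K-K_y)\,dK.
\end{align}

Fix $y$, and let $m_-\eqtri\int_{\cG_-}p_y$ and $m_+\eqtri\int_{\cG_+}(1-p_y)$.
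Let $J$ be the integral of $p_y(K)(1-p_y(K'))$ over the pairs $K<K'$ in $\cG$.
The pairs in $\cG_-$ contribute at most $J_--m_-^2/2$. The pairs in $\cG_+$
contribute at most $J_+-m_+^2/2$. The mixed pairs contribute $m_-m_+$. Hence
$J\leq J_-+J_+$.

Define the random set $\cS_y\eqtri\{K\in\cG:y_{X'}(K)\leq y<y_X(K)\}$. By
independence, $p_y(K)(1-p_y(K'))\geq\Pr\{K,K'\in\cS_y\}$. Thus
$J\geq\frac12\Ex[|\cS_y|^2]$. The set $\cS_y$ is empty for $y\notin\cU$, and
$\int|\cS_y|\,dy=\int_\cG(y_X(K)-y_{X'}(K))_+dK$. The Cauchy--Schwarz inequality
in $y$ completes the proof.
\end{IEEEproof}

The span enters through the following elementary fact.

\begin{lemma}\label{lem:dense}
Let $h>0$, $h\geq h(P)$, and $z>0$. There is a $k$ such that every point of
$[-z,z]$ is within $h/2$ of $Z(x_1)+\dots+Z(x_k)$ for some $x^k\in\cX^k$.
\end{lemma}

\begin{IEEEproof}
The numbers $\sum_xm_xZ(x)$, with integers $m_x$ satisfying $\sum_xm_x=0$, form
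a group. It equals $h(P)\mathbb Z$ if $h(P)>0$ and is dense otherwise. Let
$z'\eqtri|\cX|\max_x|Z(x)|$. Choose finitely many of these numbers so that every
point of $[-z-z',z+z']$ is within $h/2$ of one of them. Take integers $k_x$ with
$\sum_xk_x=k$ and $|k_x-kP(x)|\leq1$. Then $|\sum_xk_xZ(x)|\leq z'$. For large
$k$, each chosen vector $(m_x)$ satisfies $k_x+m_x\geq0$ for all $x$. The
strings with letter counts $k_x+m_x$ have the required sums.
\end{IEEEproof}

We now combine the three lemmas.

\begin{lemma}\label{lem:main}
Fix $h>0$ with $h\geq h(P)$. Consider a sequence of deterministic $S$-state
filters with $n\to\infty$, together with numbers $\theta\in(0,1]$ and $K_-<K_+$.
Let $\Lambda\eqtri\log(K_+/K_-)$. Suppose that $\Lambda\geq1$, $K_-\to\infty$,
$S/\Lambda\to\infty$, and $W_0(K_+)\leq o(n\theta^2)$. Then
\begin{align}
 \int_{K_-}^{K_+}W_0(K)\frac{dK}K\geq(1-o(1))\frac{n\theta V\Lambda^2}{2hS}
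 -(1+o(1))\frac{n\theta^2V}2\int_{K_-}^{K_+}\frac{dK}{K^2}.
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix $\eta\in(0,1)$. Take $k$ from Lemma \ref{lem:dense} with
$z\eqtri1+\max_x|Z(x)|$. Let $g$ and $K_*$ be constants for which Lemma
\ref{lem:step} holds for both $P$ and $P^k$. We may assume $K_-\geq K_*$. Call
$(t,K)$ \emph{good} if $t+k\leq n$ and $G_u(K)\leq g\theta^2/k$ for
$t\leq u<t+k$.

\emph{Most pairs are good.} The function $W_0$ is non-decreasing. So for
$K\in[K_-,K_+]$ the numbers $G_u(K)$ sum to at most $o(n\theta^2)$. By
\eqref{eq:always}, each is at least $-\theta^2V/K_-=-o(\theta^2)$. Hence,
uniformly in $K$, only $o(n)$ values of $t$ are not good.

Let $R\eqtri\lceil\Lambda/\eta\rceil$, and choose $K_-=K_0<\dots<K_R=K_+$ with
$K_i/K_{i-1}\leq e^\eta$. For $0\leq t\leq n-k$ let $\cG_{t,i}$ be the set of
$K\in[K_{i-1},K_i]$ for which $(t,K)$ is good, and put
$\mu_{t,i}\eqtri\int_{\cG_{t,i}}dK/K$. We have shown that
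\begin{align}
 \sum_{t,i}\mu_{t,i}=(1-o(1))n\Lambda.\label{eq:summu}
\end{align}
Write $\sigma_{t,K}$ for the slack in \eqref{eq:step}. By Lemma \ref{lem:step},
\begin{align}
 \int_{K_-}^{K_+}W_0(K)\frac{dK}K\geq
 \sum_{t,i}\int_{\cG_{t,i}}\Ex[\sigma_{t,K}]\frac{dK}K
 -(1+\eta)\frac{n\theta^2V}2\int_{K_-}^{K_+}\frac{dK}{K^2}.\label{eq:split}
\end{align}

\emph{Counting states.} Let $\bar y_t(K)$ be the position of the minimizer in
$W_t(K)$; it is non-decreasing in $K$. Let $\nu_{t,i}$ be the number of states
at time $t+k$ whose positions lie in the open interval
$(\bar y_t(K_{i-1}),\bar y_t(K_i))$. These intervals are disjoint, so
\begin{align}
 \sum_i\nu_{t,i}\leq S.\label{eq:sumnu}
\end{align}
Let $K\in\cG_{t,i}$. By \eqref{eq:good}, the successor of the minimizer on the
letter $x$ has a position $y_x(K)$ with
\begin{align}
 |y_x(K)-\bar y_t(K)+\theta Z(x)/K|\leq\eta\theta/K.\label{eq:positions}
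\end{align}
The same estimate holds for its successors after $k$ letters, with $Z(x)$
replaced by $Z(x_1)+\dots+Z(x_k)$. Every point of
$[\min_xy_x(K),\max_xy_x(K)]$ has the form $\bar y_t(K)-\theta v/K$ with
$|v|\leq z$. By Lemma \ref{lem:dense}, it is therefore within
$\rho\eqtri\theta(h/2+\eta)/K_{i-1}$ of the position of a state at time $t+k$.

Let $\cU$ be the set of all points of
$[\bar y_t(K_{i-1})-\theta z/K_{i-1},\,\bar y_t(K_i)+\theta z/K_{i-1}]$ that are
within $\rho$ of the position of a state at time $t+k$. The part of $\cU$ in
$(\bar y_t(K_{i-1})+\rho,\bar y_t(K_i)-\rho)$ has measure at most
$2\rho\nu_{t,i}$. Hence, with $C\eqtri1+2z/h$,
\begin{align}
 |\cU|\leq2\rho\nu_{t,i}+2\rho+2\theta z/K_{i-1}\leq2\rho(\nu_{t,i}+C).
\end{align}

\emph{Summing the slacks.} By \eqref{eq:positions},
$(y_x(K)-y_{x'}(K))_+\geq\theta(Z(x')-Z(x)-2\eta)_+/K$. Put
$V_\eta\eqtri\Ex[(Z(X')-Z(X)-2\eta)_+^2]$. Lemma \ref{lem:slack}, applied to the
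pairs $(\log a_{t+1}(s),\log b_{t+1}(s))$, gives
\begin{align}
 \int_{\cG_{t,i}}\Ex[\sigma_{t,K}]\frac{dK}K
 \geq\frac{\theta^2V_\eta\,\mu_{t,i}^2}{4\rho K_i(\nu_{t,i}+C)}
 \geq\frac{e^{-\eta}\theta V_\eta}{2(h+2\eta)}\cdot
 \frac{\mu_{t,i}^2}{\nu_{t,i}+C}.
\end{align}
By the Cauchy--Schwarz inequality, \eqref{eq:summu}, \eqref{eq:sumnu}, and
$R=o(S)$,
\begin{align}
 \sum_{t,i}\frac{\mu_{t,i}^2}{\nu_{t,i}+C}
 \geq\frac{(1-o(1))n^2\Lambda^2}{n(S+CR)}=(1-o(1))\frac{n\Lambda^2}S.
\end{align}
Substitute these bounds into \eqref{eq:split}. Since $\eta$ is arbitrary and
$V_\eta\to V$ as $\eta\downarrow0$, the lemma follows.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:middle}}
Let $a=\Ex[\gamma]$, $b=\Ex[\gamma e^{\theta T_n}]$, and $B\eqtri\log(4/a)$. We
may assume $\log b\leq\theta Vn\Lambda_0/(hS)$, since otherwise the bound holds.
Pass to a deterministic filter by \eqref{eq:derand} with $\eta=a/2$, and take
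\begin{align}
 K_-\eqtri\theta S,\qquad K_+\eqtri\frac{\theta n}{SB}.
\end{align}
Then $\Lambda=\Lambda_0-\log B\sim\Lambda_0$, $K_-\to\infty$, and
$S/\Lambda\to\infty$. By \eqref{eq:telescope}, for $K\leq K_+$,
\begin{align}
 W_0(K)\leq\log b+(K_++1)B\leq\log b+\frac{2\theta n}S
 \leq O\Bigl(\frac{\theta n\Lambda_0}S\Bigr)=o(n\theta^2).
\end{align}
So Lemma \ref{lem:main} applies and yields
\begin{align}
 \Lambda\Bigl(\log b+\frac{2\theta n}S\Bigr)\geq
 (1-o(1))\frac{n\theta V\Lambda^2}{2hS}-O\Bigl(\frac{n\theta}S\Bigr).
\end{align}
Dividing by $\theta\Lambda$ and using $\Lambda\to\infty$ proves the
proposition.\qed

\subsection{Proof of Proposition \ref{prop:large}}
Suppose the claim fails. Then $\log b\leq\theta(d_n+o(\sqrt n))$ along a
subsequence, where $b=\Ex[\gamma e^{\theta T_n}]$. By \eqref{eq:derand} with
$\eta=1/n$, and since $\log n=o(\theta\sqrt n)$, we may assume that the filter is
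deterministic. Let $\cA$ be the event that it accepts. For each $\eta>0$,
\begin{align}
 \Pr\{\cA,\;T_n>d_n+\eta\sqrt n\}\leq be^{-\theta(d_n+\eta\sqrt n)}\to0.
\end{align}
By the central limit theorem, $\Pr\{\cA,\,T_n>d_n\}\to0$ and
$\Pr\{T_n\leq d_n\}\to1-\varepsilon$. As $\Pr(\cA)\geq1-\varepsilon-o(1)$, it
follows that
\begin{align}
 \Pr\{\cA^c,\;T_n\leq d_n\}\to0.\label{eq:threshold}
\end{align}

Let $t\eqtri\lfloor n/2\rfloor$, $n'\eqtri n-t$, and
$\Delta\eqtri\sqrt{n'V}$. For $v>0$ put
$w_n(v)\eqtri W_t(v\theta\Delta)/(\theta\Delta)$. We claim that
\begin{align}
 \limsup w_n(v)\leq y-v\log\Phi(y)\quad\text{for all }y\in\mathbb R.
 \label{eq:ideal}
\end{align}
Take $0<\eta<\Phi(y)$, and let $\cF$ be the event
$y\leq(d_n-T_t)/\Delta\leq y+\eta$. Its probability has a positive limit. On
$\cF$, the inequality $T_n-T_t\leq y\Delta$ implies $T_n\leq d_n$. So
\eqref{eq:threshold} gives $\Pr(\cA\mid\cF)\geq\Phi(y)-o(1)$. Consequently,
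given $\cF$, with probability at least $\eta-o(1)$ the filter is at time $t$ in
a state $s$ with $a_t(s)\geq\Phi(y)-\eta$. Let $s$ minimize $b_t$ among such
states. Then
\begin{align}
 b\geq\Pr(\cF)\,(\eta-o(1))\,e^{\theta(d_n-(y+\eta)\Delta)}\,b_t(s),
\end{align}
and so $\log b_t(s)\leq\theta\Delta(y+\eta+o(1))$. Using this state in the
definition of $W_t$ and letting $\eta\downarrow0$ proves \eqref{eq:ideal}.

By adding unused states we may assume $S=\lceil A\sqrt{n'}\rceil$ for a constant
$A>0$. Fix $h>h(P)$ and $u>0$. Apply Lemma \ref{lem:main} to the last $n'$ steps
of the filter, with $K_-=u\theta\Delta$ and $K_+=eK_-$. This is allowed because
$W_t(K_+)\leq O(\theta\sqrt n)=o(n\theta^2)$ by \eqref{eq:ideal}. After division
by $\theta\Delta$, the lemma gives
\begin{align}
 \liminf\int_u^{eu}\Bigl(w_n(v)+\frac1{2v}\Bigr)\frac{dv}v
 \geq\frac{\sqrt V}{2hA}.\label{eq:contra}
\end{align}
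On the other hand, $-\log\Phi(-1/v)=1/(2v^2)+O(\log(1/v))$ as $v\downarrow0$. So
\eqref{eq:ideal} with $y=-1/v$ gives
$\limsup w_n(v)+1/(2v)\leq O(v\log(1/v))$. The functions $w_n$ are
non-decreasing, and hence uniformly bounded above on $[u,eu]$. By the reverse
Fatou lemma, the left side of \eqref{eq:contra} is at most $O(u\log(1/u))$. For
small $u$ this is a contradiction.\qed

\section{Proof of Theorem \ref{thm:reduction}}\label{app:reduction}
Let $D_t\eqtri\sum_{i\leq t}(\imath(X_i)-|c_i|\log2)$. This is the amount by
which the output so far is shorter than the self-information. Write
$t^+\eqtri\min\{t+N,n\}$. For $0\leq t<n$, call the pair $(t,s)$ \emph{bad} if
the encoder, started in state $s$ at time $t$ and fed with the source $P$,
satisfies
\begin{align}
 \Pr\Bigl\{\max_{t<u\leq t^+}(D_u-D_t)\geq\tau\Bigr\}>\pi.
\end{align}
In a run of the encoder, call the time $t$ bad if $(t,s_t)$ is bad. Let $M_t$ be
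the number of bad times smaller than $t$.

The filter simulates the states of the encoder. On each step that leaves a bad
pair, it rejects with probability $1-e^{-\theta\imax}$. Thus
\begin{align}
 \gamma(x^n)=\Ex\left[e^{-\theta\imax M_n}\,\middle|\,X^n=x^n\right].
 \label{eq:gamma}
\end{align}

\begin{IEEEproof}[Proof of \eqref{eq:red1}]
Let $\rho\eqtri1-\omega^N(\pi-\zeta)$. Let $\cE_j(t)$ be the event that
$[t,n-1]$ contains $j$ bad times at mutual distances at least $N$. We claim that,
under the source $P_0$, for all $j$, $t$, $s$, and every map $\psi$,
\begin{align}
 \Pr\left\{\psi(c_{t+1}\cdots c_n)=X_{t+1}^n,\;\cE_j(t)\,\middle|\,s_t=s\right\}
 \leq\rho^j.\label{eq:induction}
\end{align}
We use induction on $j$; the case $j=0$ is trivial. Let $j\geq1$. Condition on
the first bad time in $[t,n-1]$ and on the history up to that time. The output
produced by then can be absorbed into $\psi$. So it suffices to treat the case
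in which $(t,s)$ is bad.

Let $u^*$ be the first $u\in(t,t^+]$ with $D_u-D_t\geq\tau$, and let
$u^*\eqtri t^+$ if there is none. For a string $x$ and a triple $o=(u,s',w)$, let
$p_0(x,o)$ be the probability under $P_0$ that
\begin{align}
 u^*=u,\qquad s_u=s',\qquad c_{t+1}\cdots c_u=w,\qquad X_{t+1}^u=x.
\end{align}
Define $p(x,o)$ in the same way under $P$. Then $p_0\geq\omega^Np$.

Given $(x,o)$, the distribution of the run after time $u$ depends only on $o$,
and $\cE_j(t)$ implies $\cE_{j-1}(u)$. For fixed $o$, the events
\begin{align}
 \left\{\psi(wc_{u+1}\cdots c_n)=(x,X_{u+1}^n)\right\}\cap\cE_{j-1}(u)
\end{align}
are disjoint for different $x$. By the induction hypothesis, applied to the last
$n-u$ letters of the value of $\psi$, their probabilities sum to at most
$\rho^{j-1}$. Hence the left side of \eqref{eq:induction} is at most
$\rho^{j-1}\sum_o\max_xp_0(x,o)$.

We first bound the corresponding sum for $p$. Since $(t,s)$ is bad, the pairs
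$(x,o)$ for which the level $\tau$ is not reached have total $p$-mass at most
$1-\pi$. The other pairs satisfy $-\log P^{u-t}(x)\geq|w|\log2+\tau$. For them,
$p(x,o)\leq2^{-|w|}e^{-\tau}$ and $|w|\leq N\imax/\log2$. Summing over $u$, $s'$,
and $w$, as in the generalized Kraft inequality \cite{ZivLempel}, we get
$\sum_o\max_xp(x,o)\leq1-\pi+\zeta$.

Thus every rule for guessing $x$ from $o$ fails with probability at least
$\pi-\zeta$ under $p$, and hence with probability at least $\omega^N(\pi-\zeta)$
under $p_0$. This means $\sum_o\max_xp_0(x,o)\leq\rho$, and
\eqref{eq:induction} follows.

Apply \eqref{eq:induction} to the actual decoder with $t=0$ and $j=r$. It shows
that $\cE_r(0)$ fails with probability at least $1-\varepsilon-\rho^r$. When it
fails, a greedy choice covers all bad times by $r-1$ windows of $N$ consecutive
times. Then $M_n\leq(r-1)N$, and \eqref{eq:red1} follows from \eqref{eq:gamma}.
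\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:red2}]
Now the source is $P$. Let $D_t'\eqtri D_t-\imax M_t$. The increments of $D'$ are
at most those of $D$, and hence at most $\imax$. They are non-positive on steps
that leave a bad time.

Condition on the history up to any time $t$. The process $D'$ cannot increase
until the first time $t'\geq t$ that is not bad. From $t'$, it rises by $\tau$ or
more within $N$ steps with conditional probability at most $\pi$. So the
conditional probability that $D'$ reaches $D'_t+\tau$ by time $t^+$ is at most
$\pi$. When it first does so, it is below $D_t'+\tau_1$. Repeating the argument
from that time gives, conditionally on the history up to $t$,
\begin{align}
 \Pr\{D'_{t^+}-D_t'\geq j\tau_1\}\leq\pi^j,\qquad j=0,1,\dots.
\end{align}
The conditional expectation of $e^{\kappa(D'_{t^+}-D'_t)}$ is therefore at most
$\sum_{j\geq0}\pi^je^{\kappa(j+1)\tau_1}=e^{\kappa\tau_1}/(1-\vartheta)$. Hence
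\begin{align}
 \Ex\bigl[e^{\kappa D_n'}\bigr]\leq
 \Bigl(\frac{e^{\kappa\tau_1}}{1-\vartheta}\Bigr)^{\lceil n/N\rceil}.
\end{align}
By \eqref{eq:gamma} and H\"older's inequality,
\begin{align}
 e^{\theta nH}\Ex\bigl[\gamma e^{\theta T_n}\bigr]
 =\Ex\bigl[e^{\theta\ell}e^{\theta D_n'}\bigr]
 \leq\Ex\bigl[e^{\lambda\ell}\bigr]^{\theta/\lambda}\,
 \Ex\bigl[e^{\kappa D_n'}\bigr]^{\theta/\kappa}.
\end{align}
Taking logarithms gives \eqref{eq:red2}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:tradeoff}}\label{app:tradeoff}
Take any sequence of pairs $(n,S)$ with $S/\log n\to\infty$ and
$\Lambda_0=\log(n/S^2)\to\infty$.

\begin{IEEEproof}[Converse Part]
Apply Theorem \ref{thm:reduction} to codes within one nat of $L(n,S)$, with
$P_0=P$, $N=S^2$, and $\tau=12\log S$. Then $\omega=1$ and $\zeta=O(S^{-7})$. By
passing to subsequences, it suffices to consider two cases.

\emph{Case 1: $S\leq(\log n)^2$.} Take $\kappa=1/2$,
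$\pi=e^{-\kappa\tau_1}/2=\Theta(S^{-6})$, and
$r=\lceil\frac2\pi\log\frac2{1-\varepsilon}\rceil$. Then $\vartheta=1/2$,
eventually $\zeta\leq\pi/2$, and $\theta\leq1/2$ is constant. By
\eqref{eq:red1}, $\log(4/\Ex[\gamma])=O(S^8)$. The logarithm of this quantity is
$O(\log\log n)=o(\Lambda_0)$. Also $\theta S/\Lambda_0\to\infty$.

\emph{Case 2: $S>(\log n)^2$.} Take $\pi=1-1/\log S$,
$\kappa=\log(1/\pi)/(2\tau_1)$, and $r=1$. Then $\vartheta=\sqrt\pi$ and
$\theta=\Theta((\log S)^{-2})$. By \eqref{eq:red1},
$\Ex[\gamma]\geq1-\varepsilon-o(1)$. Also
$\theta S/\Lambda_0\geq\theta\sqrt S\to\infty$.

In both cases Proposition \ref{prop:middle} applies, and \eqref{eq:red2} gives
\begin{align}
 L(n,S)\geq nH+\frac1\theta\log\Ex\bigl[\gamma e^{\theta T_n}\bigr]
 -O\bigl(\lceil n/S^2\rceil(\log S)^3\bigr).\label{eq:transfer}
\end{align}
The last term is $o(n\Lambda_0/S)$, which proves the lower bound.
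\end{IEEEproof}

\begin{IEEEproof}[Direct Part]
We first describe a general construction. Take a prefix code on $\cX$ whose
lengths $Y(x)$, in nats, differ by multiples of some $h>0$. Fix a slope
$\varrho>0$, and let
\begin{align}
 R_t\eqtri\sum_{i\leq t}(Y(X_i)-\varrho),\qquad
 \hat R_t\eqtri h\lfloor R_t/h\rfloor,\qquad
 C_t\eqtri\hat R_t-\min_{0\leq j\leq t}\hat R_j.
\end{align}
The difference $R_t-\hat R_t$ depends only on $t$. So the counter
$C_t=\max\{0,C_{t-1}+\hat R_t-\hat R_{t-1}\}$ is a function of
$(t,C_{t-1},X_t)$.

The encoder outputs the codeword of each letter, up to and including the first
time at which $C_t\geq(S-1)h$. It then stops and outputs nothing more. It uses
the $S-1$ counter values $0,h,\dots,(S-2)h$ and one stopped state. The source
strings that it encodes form a prefix-free set, and so do their codewords. If
the encoder never stops, the sequence is decoded correctly. With
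$\Delta\eqtri(S-2)h$, we therefore have
\begin{align}
 \ell\leq n\varrho+Sh+\max_xY(x),\qquad
 \Pr\{\text{error}\}\leq\Pr\Bigl\{\max_{0\leq j<t\leq n}(R_t-R_j)\geq\Delta\Bigr\}.
 \label{eq:cusum}
\end{align}

For dyadic $P$ we can take $Y=\imath$ and $h=h(P)$. Fix $\eta\in(0,1)$, and put
\begin{align}
 \delta\eqtri\frac{V\Lambda_0}{2(1-\eta)^3\Delta},\qquad
 \varrho\eqtri H+\delta,\qquad v\eqtri\frac{2(1-\eta)\delta}V.
\end{align}
Since $\delta\to0$, eventually $\Ex[e^{v(Z-\delta)}]\leq1$. Divide the values of
$j$ into at most $\lceil n\delta^2\rceil$ blocks of at most
$\lceil\delta^{-2}\rceil$ consecutive integers. Suppose that $R_t-R_j\geq\Delta$
for some $t>j$, where $j$ is in the block starting at $j_0$. Then
$R_t-R_{j_0}\geq(1-\eta)\Delta$ or $R_{j_0}-R_j\geq\eta\Delta$.

By the maximal inequality for the supermartingale $e^{v(R_t-R_{j_0})}$, the first
event occurs for some $t$ with probability at most $e^{-v(1-\eta)\Delta}$. By
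Doob's inequality for the submartingale $e^{(v/\eta)(R_{j_0}-R_j)}$, the second
occurs for some $j$ in the block with probability at most
\begin{align}
 e^{-v\Delta}\,\Ex\bigl[e^{(v/\eta)(\delta-Z)}\bigr]^{\lceil\delta^{-2}\rceil}
 =O(e^{-v\Delta}),
\end{align}
because the expectation is $1+O(\delta^2)$. Now
$n\delta^2=O(\Lambda_0^2e^{\Lambda_0})$ and
$v(1-\eta)\Delta=\Lambda_0/(1-\eta)$. So the error probability is
$O(\Lambda_0^2e^{-\eta\Lambda_0/(1-\eta)})$, which tends to zero.

By \eqref{eq:cusum}, $L(n,S)\leq nH+n\delta+O(S)$. Since $S=o(n\Lambda_0/S)$ and
$\eta$ is arbitrary, this matches the lower bound.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:second}}\label{app:second}
\begin{IEEEproof}[Converse Part]
By monotonicity we may take $S=\lceil A\sqrt n\rceil$ for a constant $A>0$. Use
Theorem \ref{thm:reduction} with the parameters of Case 2 in Appendix
\ref{app:tradeoff}. We obtain filters with $\Ex[\gamma]\geq1-\varepsilon-o(1)$
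and $\theta=\Theta((\log n)^{-2})$ for which \eqref{eq:transfer} holds. Its last
term is now $O((\log n)^3)$. Proposition \ref{prop:large} and \eqref{eq:ST} give
the claim.
\end{IEEEproof}

\begin{IEEEproof}[Direct Part]
Fix $\eta>0$ and let $h=h(P)$. The encoder uses a prefix code with lengths
$\imath(x)$ and stores $T_t$. It stops after the first time at which
\begin{align}
 |T_t|>(S-2)h/2\quad\text{or}\quad tH+T_t>nH+d_n+\eta\sqrt n.
\end{align}
For each $t$, the possible values of $T_t$ lie in one coset of $h\mathbb Z$. So
$S$ states suffice, including the stopped state. As before, the codewords form a
prefix-free set.

The quantity $tH+T_t$ is the output length so far and increases with $t$. Hence
$\ell\leq nH+d_n+\eta\sqrt n+\imax$. By Kolmogorov's inequality, the error
probability is at most
\begin{align}
 \Pr\{T_n>d_n+\eta\sqrt n\}+\frac{4nV}{(S-2)^2h^2},
\end{align}
which is less than $\varepsilon$ for large $n$. Since $\eta$ is arbitrary, the
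claim follows from \eqref{eq:ST} and \eqref{eq:K}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:mixture}}\label{app:mixture}
For each component $P_j$, the exponential moment under the mixture is at least
$\beta_j\Ex_{P_j}[e^{\lambda\ell}]$. So a lower bound on the exponential average
length under one component holds for the mixture up to $O(1)$.

In the direct parts we code blocks of $k$ letters. This multiplies the number of
states by at most $|\cX|^k$. An incomplete last block is sent with a fixed-length
code, unless the encoder has stopped.

\begin{IEEEproof}[Proof of (a)]
Under some component, which we denote by $P_0$, the error probability is at most
$\varepsilon$. This component may depend on $n$, but there are only $m$ choices.
Let $P$ be any component, and fix $\kappa\in(0,1)$. Apply Theorem
\ref{thm:reduction} with
\begin{align}
 N=\bigl\lceil\sqrt{\log n}\bigr\rceil,\quad
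 \tau=\frac{3\log\log n}{1-\kappa},\quad
 \pi=\frac{e^{-\kappa\tau_1}}2,\quad
 r=\Bigl\lceil\frac2{\omega^N\pi}\log\frac2{1-\varepsilon}\Bigr\rceil.
\end{align}
Since $S=o(\log n)$, we have $\zeta/\pi\to0$. Also $\vartheta=1/2$ and
$r=n^{o(1)}$. So \eqref{eq:red1} gives
$\log(2/\Ex_{P_0}[\gamma])\leq n^{o(1)}$, and the last term of \eqref{eq:red2} is
$o(n)$.

Let $Q$ be the distribution proportional to $P^{1-\theta}$. Then
\begin{align}
 nH(P)+\frac1\theta\log\Ex_P\bigl[\gamma e^{\theta T_n}\bigr]
 =nH_{1-\theta}(P)+\frac1\theta\log\Ex_Q[\gamma].
\end{align}
By Proposition \ref{prop:small}, the last term is $o(n)$. Hence
$\liminf L(n,S)/n\geq H_{1-\theta}(P)$. As $\kappa\uparrow1$ we have
$1-\theta\to\alpha$, which proves the lower bound.

For the upper bound, let $Q_j$ be proportional to $P_j^\alpha$. Code each block
by the Shannon code for $\frac1m\sum_jQ_j^k$. Its lengths satisfy
$Y\leq-\log Q_j^k+\log(2m)$ for each $j$, and so
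$\Ex_{P_j}[e^{\lambda Y}]\leq(2m)^\lambda e^{k\lambda H_\alpha(P_j)}$. This code
makes no errors. If $S\to\infty$, we obtain
$\limsup L(n,S)/n\leq\max_jH_\alpha(P_j)+\frac1k\log(2m)$ for every $k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
The components with $j>i$ have total weight $1-A_{i+1}$. So under some $P_j$ with
$j\leq i$, the probability of correct decoding is at least
$A_{i+1}-\varepsilon>0$. Regard the code as having $\lceil A\log n\rceil$ states,
where $A$ is a large constant. Apply Theorem \ref{thm:tradeoff} to $P_j$ with the
error probability $1-A_{i+1}+\varepsilon$. If $A$ and $n$ are large enough, the
factor $1-o(1)$ there is at least $1/2$. The exponential average length under
$P_j$ is then at least $n(H(P_j)+c)$ for a constant $c>0$. Since
$H(P_j)\geq H(P_i)$, the claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (c)]
The lower bound follows from \eqref{eq:K} and \eqref{eq:Kmix}. For the upper
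bound, fix $\eta>0$ and choose $k$ with $\log(2m)<k\eta$. Apply the counter
construction of Appendix \ref{app:tradeoff} to blocks of $k$ letters. Use the
Shannon code for $\frac1m\sum_jP_j^k$, with $h=\log2$ and
$\varrho=k(H(P_i)+\eta)$.

For $j\geq i$ we have $\Ex_{P_j}[Y]<\varrho$. Hence there is a $v>0$ such that
$\Ex_{P_j}[e^{v(Y-\varrho)}]\leq1$ for all $j\geq i$. Under these components, the
error probability in \eqref{eq:cusum} is at most $ne^{-v\Delta}$, by the maximal
inequality and a union bound over the starting time. It tends to zero for a
counter with $O(\log n)$ states.

The whole encoder then has $O(\log n)$ states, which is at most $S$ for large
$n$. Its error probability under the mixture is at most $A_i+o(1)<\varepsilon$,
and $\ell\leq n(H(P_i)+\eta)+O(\log n)$. Since $\eta$ is arbitrary, the proof is
complete.
\end{IEEEproof}

\end{document}
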